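\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kn}[1]{\|#1\|_{*}}

\begin{document}
\title{The Sharp Redundancy Threshold of Random Data Assignment\\ for Straggler-Resilient Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gandikota, Mazumdar and Rawat protect distributed clustering against random stragglers by giving each of $n$ points to each node independently. The coordinator needs non-negative weights on the $m$ surviving nodes under which every point has total weight in $[1,1+\delta]$. They show that about $24\delta^{-2}\log n$ surviving copies per point suffice for small $\delta$. We find the number of copies that this assignment needs, up to a factor $1+o(1)$, when each node stores a vanishing fraction of the data, $\delta$ is bounded, and $n/m$ tends to a limit $\alpha\ne1/2$. If $\alpha<1/2$, it is $\log n$, even for $\delta=0$. If $1/2<\alpha<\infty$, it is $\max\{\log n,\,4\kappa(\alpha)^2/\delta^2\}$ for an explicit function $\kappa$. If $\alpha=\infty$, it is $\max\{\log n,\,\log(n/m)/\Psi(\delta)\}$ for an explicit function with $\Psi(\delta)\sim\delta^2/8$ as $\delta\to0$. The lower bounds hold for every choice of non-negative weights.
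\end{abstract}

\section{Introduction}

A dataset that does not fit on one machine is usually clustered in two steps. Compute nodes summarize their parts of the data, and a coordinator clusters the union of the summaries. If some nodes straggle, their points are missing from the union, and the result can be arbitrarily poor. Storing points on several nodes prevents this loss, but it also distorts the objective, because some points survive in more copies than others.

Gandikota, Mazumdar and Rawat \cite{GMR} remove the distortion by reweighting. They ask for a \emph{recovery vector}: non-negative weights on the surviving nodes under which every point has total weight between $1$ and $1+\delta$. All their guarantees for $k$-median, subspace clustering and PCA rest on this vector. To obtain one, they assign each of $n$ points to each of $s$ nodes independently with probability $\ell/s$. When nodes straggle independently with probability $p_t$, they show \cite[Theorem 6]{GMR} that equal weights work as soon as
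\begin{equation}\label{eq:gmr}
(1-p_t)\,\ell\ \ge\ \frac{6(2+\delta)^2}{\delta^2}\log(\sqrt2\,n).
\end{equation}
However, the coordinator could find the best weights by linear programming. It is then unclear whether the factor $\delta^{-2}$ is needed at all, and whether it must multiply $\log n$.

We determine how far \eqref{eq:gmr} can be improved, including the leading constant, for $\ell=o(s)$ and bounded $\delta$. There are three regimes. With more than $2+\eps$ surviving nodes per point, recovery is exact once the redundancy is slightly above what is needed for every point to survive. With a positive constant number of surviving nodes per point that is less than two, the term $\delta^{-2}$ is necessary, but the product in \eqref{eq:gmr} becomes a maximum. With far fewer nodes than points, the product returns, with $\log(n/s)$ in place of $\log n$. In particular, for $s=n^{o(1)}$ and $\delta\to0$, the bound \eqref{eq:gmr} can be improved by a factor $3$ and no more.

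The same random matrices were studied as Bernoulli gradient codes by Charles, Papailiopoulos and Ellenberg \cite{CPE}, who bound the mean squared error from above and allow weights of either sign. They also show that the fractional repetition assignment of \cite{TLDK} gives exact recovery with logarithmic redundancy. Thus our lower bounds concern the independent assignment of \cite{GMR}, in which nodes sample data without coordination, and not all assignments. The framework of \cite{GMR} was extended to Byzantine nodes in \cite{BGMRV}. We know of no earlier lower bound for optimal recovery vectors in this model beyond the requirement that every point survive.

For $\delta=0$, a recovery vector is a perfect fractional matching of a random hypergraph. For edges of a fixed size, Krivelevich \cite{Kri} proved that isolated vertices are the only obstruction; see also Devlin and Kahn \cite{DK}. The ratio $2$ is classical for dense random vectors, through the theorems of Wendel \cite{Wen} and F\"uredi \cite{Fur}. Its known extensions, such as \cite{OT,Tik}, assume bounded normalized moments or symmetric entries. Sparse $0/1$ matrices have neither property.

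We state the threshold in Section~\ref{sec:threshold}. A Gaussian comparison gives weights that are nearly correct in mean square. Our main tool then makes such weights correct at \emph{every} point, and it works down to $(1+\eps)\log n$ copies (cf.~Section~\ref{sec:tools}). Applied to the assignment matrix, it yields recovery vectors (cf.~Section~\ref{sec:upper}). Applied to the transpose, it yields matching certificates of infeasibility. The lower bound for $n\gg s$ uses a separate thinning argument (cf.~Section~\ref{sec:lower}).

\section{Background}

\subsection{Recovery vectors and clustering}

Let $m$ be the number of non-stragglers and let $A\in\{0,1\}^{m\times n}$ be their assignment matrix. Thus $A_{ij}=1$ if point $j$ belongs to the local dataset $P_i$. This matrix is called $A_{\mathcal R}$ in \cite{GMR}.

\begin{definition}
A \emph{$\delta$-recovery vector} is a vector $b\in\R^m$ with $b\ge0$ and $1\le(A^Tb)_j\le1+\delta$ for all $j\in[n]$.
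\end{definition}

Given such a vector, $\sum_ib_i\,{\rm cost}(P_i,\cdot)$ is within a factor $1+\delta$ of the cost on the whole dataset \cite[Lemma 1]{GMR}. There is a simple converse.

\begin{remark}
Suppose that no $\delta$-recovery vector exists, and fix $b\ge0$ with $a=A^Tb\neq0$. Then $a_j>(1+\delta')a_{j'}$ for some $j,j'$ and $\delta'>\delta$. Place point $j$ at $(1,0)$, point $j'$ at $(0,\sqrt{1+\delta'})$, and all others at the origin. Reweighted rank-one PCA returns the first axis, whose cost is $1+\delta'$ times the optimum. So weights chosen from $A$ alone cannot guarantee the factor $1+\delta$ on all datasets, even with lossless summaries.
\end{remark}

\subsection{Random assignment}

The stragglers are independent of the assignment. Conditioned on them, $A$ has independent Bernoulli$(p)$ entries, where $p=\ell/s$. The expected number of surviving copies of a point is
\[
\lambda=pm .
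\]
For fixed $p_t<1$ and $s\to\infty$ we have $\lambda=(1+o(1))(1-p_t)\ell$ with high probability. Our question is: \emph{how large must $\lambda$ be for a $\delta$-recovery vector to exist?}

All limits are as $n\to\infty$, and ``w.h.p.'' means with probability tending to $1$. Logarithms are natural. Constants $c,C>0$ do not depend on $n$. We write $B=A-p\one\one^T$ and $\bar b=\frac1m\sum_ib_i$, so that
\begin{equation}\label{eq:center}
A^Tb=\lambda\bar b\,\one+B^Tb .
\end{equation}
Let $N(j)$ be the set of nodes that hold point $j$, let $d_j=|N(j)|$, and let $N(S)=\bigcup_{j\in S}N(j)$. Put $h(z)=z\log z-z+1$. Since $\E z^{d_j}\le e^{\lambda(z-1)}$, for $t\ge0$ we have
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\Pr\{d_j\ge z\lambda+t\}&\le e^{-\lambda h(z)}z^{-t}&&(z>1),\\
\Pr\{d_j\le z\lambda-t\}&\le e^{-\lambda h(z)}z^{t}&&(0<z<1).
\end{aligned}
\end{equation}
Hence, if $\lambda\ge c_0\log n$, then w.h.p.\ $\max_jd_j\le D\lambda$ for a constant $D=D(c_0)\ge1$. If $\lambda\ge(1+\eps)\log n$, then w.h.p.\ $\min_jd_j\ge c_1\lambda$ for a constant $c_1=c_1(\eps)>0$.

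\subsection{Probabilistic tools}

Besides the inequalities of Chernoff, Bennett and Paley--Zygmund, we use three known results.

\smallskip\noindent\textbf{Gaussian min-max theorem} \cite{Gor,TOH}. Let $U\subset\R^m$ and $\Omega\subset\R^n$ be compact and convex, and let $S$ be continuous and convex on $\Omega$. Let $G,g,g'$ have independent standard Gaussian entries. For every $t$,
\[
\Pr\Big\{\min_{b\in U}\max_{w\in\Omega}\big[b^TGw-S(w)\big]>t\Big\}\le2\Pr\Big\{\min_{b\in U}\max_{w\in\Omega}\big[\|b\|_2\ip gw+\|w\|_2\ip{g'}b-S(w)\big]\ge t\Big\}.
\]

\noindent\textbf{Kolmogorov--Rogozin inequality} \cite{Rog}. Let $Q(X,a)$ be the largest probability that $X$ lies in a closed interval of length $a$. For independent $X_j$, we have $Q(\sum_jX_j,a)\le C\big(\sum_j(1-Q(X_j,a))\big)^{-1/2}$.

\smallskip\noindent\textbf{$\eps$-net theorem} \cite{HW}. Consider a class of sets of VC dimension $O(m)$ and $n$ independent samples from a distribution, where $n/m\to\infty$. W.h.p., every set in the class that contains all the samples has probability at least $1-C(m/n)\log(n/m)$.

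\section{Main Results}

\subsection{The threshold}\label{sec:threshold}

Let $Z$ be standard Gaussian and let $\mu_k(x)=\E[(Z-x)^k1_{\{Z>x\}}]$. For $\alpha>1/2$, the equations
\begin{equation}\label{eq:xv}
\mu_0(-v)=2\alpha\,\mu_0(x),\qquad \mu_2(-v)\,\mu_2(x)=\mu_0(-v)\,\mu_0(x)
\end{equation}
have a unique solution $x,v>0$ (Lemma~\ref{lem:kappa}). Define
\[
\kappa(\alpha)=\frac{x\sqrt{\mu_2(-v)}}{\mu_1(-v)} .
\]
For $\delta>0$, let $x_-=e(1+\delta)^{-1-1/\delta}$ and $x_+=(1+\delta)x_-$. Then $x_-<1<x_+<e$, and substitution shows that $h(x_-)=h(x_+)$. Call this common value $\Psi(\delta)$. As $\delta\to0$, we have $x_\pm=1\pm\delta/2+O(\delta^2)$ and $\Psi(\delta)\sim\delta^2/8$.

\begin{theorem}\label{thm:main}
Suppose that $p\to0$ and $n/m\to\alpha\in[0,\infty]$ with $\alpha\ne1/2$. Let $\delta=\delta(n)>0$ be bounded, with $\delta=0$ also allowed if $\alpha<1/2$. Put
\[
\lambda^*=\begin{cases}
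\log n,&\alpha<1/2,\\
\max\{\log n,\ 4\kappa(\alpha)^2/\delta^2\},&1/2<\alpha<\infty,\\
\max\{\log n,\ \log(n/m)/\Psi(\delta)\},&\alpha=\infty .
\end{cases}
\]
For every fixed $\eps\in(0,1/2)$:
\begin{enumerate}
\item[(a)] if $\lambda\ge(1+\eps)\lambda^*$, then w.h.p.\ $A$ has a $\delta$-recovery vector;
\item[(b)] if $\lambda\le(1-\eps)\lambda^*$, then w.h.p.\ $A$ has no $\delta$-recovery vector.
\end{enumerate}
\end{theorem}

For example, $\kappa(1)\approx0.66$. With as many surviving nodes as points and small $\delta$, the requirement $24\delta^{-2}\log n$ of \eqref{eq:gmr} therefore drops to about $\max\{\log n,\,1.7\,\delta^{-2}\}$. The algorithms of \cite{GMR} accept any recovery vector, so their guarantees hold at the reduced redundancy.

\begin{corollary}
Form a hypergraph on $[n]$ with $m$ independent edges, each containing each vertex independently with probability $k/n$, where $k=o(n)$. Let $m^*=\max\{2n,(n\log n)/k\}$ and fix $\eps\in(0,1/2)$. W.h.p., a perfect fractional matching exists if $m\ge(1+\eps)m^*$, and none exists if $m\le(1-\eps)m^*$.
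\end{corollary}
\begin{proof}
Pass to a subsequence on which $n/m$ converges and the same term attains $m^*$. The first claim is part (a) with $\delta=0$. If $m\le(1-\eps)2n$, apply part (b) with a sufficiently small $\delta(n)$. If $m\le(1-\eps)(n\log n)/k$, there is w.h.p.\ an isolated vertex, as shown at the start of Section~\ref{sec:lower}.
\end{proof}

\subsection{From mean square to every coordinate}\label{sec:tools}

Let $I\subset\R$ be a non-empty closed interval, possibly a point or a half-line. Let $\phi:\R\to\R$ be non-decreasing with $\tau^2=\E\phi(Z)^2<\infty$. We call $(\phi,I)$ \emph{$\alpha$-admissible} if
\begin{equation}\label{eq:adm}
\alpha\,\E\dist(\tau Z,I)^2<\big(\E Z\phi(Z)\big)^2 .
\end{equation}
Admissibility is preserved by small changes of $\phi(Z)$ in $L^2$, such as truncating at a high level or adding a small constant. The next three lemmas are proved in the appendix.

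\begin{lemma}\label{lem:kappa}
For $\alpha>1/2$, the system \eqref{eq:xv} has a unique positive solution. Write $\kappa=\kappa(\alpha)$.
\begin{enumerate}
\item[(i)] There is $\phi\ge0$ with $\E\phi(Z)=1$ such that $(\phi,[-\kappa',\kappa'])$ is $\alpha$-admissible for all $\kappa'>\kappa$.
\item[(ii)] There is an odd $\psi$ with $\E|\psi(Z)|=1$ such that $(\psi,[\sqrt\alpha\,\kappa',\infty))$ is $(1/\alpha)$-admissible for all $\kappa'<\kappa$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:approx}
Let $p\to0$, $\lambda\to\infty$ and $n/m\to\alpha\in(0,\infty)$. Let $(\phi,I)$ be $\alpha$-admissible with $\phi$ bounded, and fix $\eta>0$. W.h.p.\ there is $b\in[\inf\phi,\sup\phi]^m$ with
\[
|\bar b-\E\phi(Z)|\le\eta,\qquad\|b\|_1\le(\E|\phi(Z)|+\eta)m,\qquad\|B^Tb-y\|_2\le\eta\sqrt{\lambda m},
\]
where $y$ is the point of $(\sqrt\lambda\,I)^n$ nearest to $B^Tb$.
\end{lemma}

When $\max_jd_j\le D\lambda$, this $y$ satisfies $\|y\|_\infty\le C\lambda$ with $C$ independent of $\eta$. Lemma~\ref{lem:approx} still allows many points to have badly wrong weights. The next lemma corrects all of them at once. Put $q=1+\max\{0,\log(n/m)\}$.

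\begin{lemma}[Repair]\label{lem:repair}
Fix $c_0,c_1>0$ and $M\ge1$. Let $p\to0$ and $\lambda\ge c_0\log n$, and let $J=\{j:d_j\ge c_1\lambda\}$. For every $\beta\in(0,1)$ there is $\eta>0$ such that w.h.p.\ the following holds. Whenever
\[
\|b\|_\infty\le M,\qquad\|y\|_\infty\le M\lambda,\qquad\|B^Tb-y\|_2\le\eta\sqrt{\lambda m},
\]
there is $\tilde b\in\R^m$ such that:
\begin{enumerate}
\item[(i)] $|(B^T\tilde b-y)_j|\le\beta\sqrt{\lambda q}$ for all $j\in J$, and these errors are zero if $n\le m/2$;
\item[(ii)] $\|\tilde b-b\|_1\le\beta m$ and $\|\tilde b\|_\infty\le M+4M/c_1+1$;
\item[(iii)] if $a\ge0$ satisfies $b_i\ge a$ and $\bar b+y_j/\lambda\ge a$ for all $i,j$, then $\tilde b_i\ge a/D-\beta$ for all $i$.
\end{enumerate}
\end{lemma}

\subsection{Construction of recovery vectors}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $\lambda\ge(1+\eps)\log n$, we may choose $c_1$ so that $J=[n]$ w.h.p. By scaling, it suffices to find $\tilde b\ge0$ such that the entries of $A^T\tilde b$ are positive and within a factor $1+\delta$ of each other. In each case below, $\beta$ is a sufficiently small constant, and $\eta\le\beta$ is supplied by Lemma~\ref{lem:repair}.

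\smallskip\noindent\textbf{Case $\alpha<1/2$.} We take $y=0$. If $\alpha=0$, take $b=\one$ and note that $\E\|B^T\one\|_2^2\le n\lambda=o(\lambda m)$. If $\alpha>0$, then $\phi(z)=\max\{z,0\}$ and $I=\{0\}$ are admissible, because \eqref{eq:adm} reads $\alpha/2<1/4$. Perturb $\phi$ so that it is bounded and has positive infimum, and take $b$ from Lemma~\ref{lem:approx}. In both cases Lemma~\ref{lem:repair} gives a positive vector $\tilde b$ with $B^T\tilde b=0$. By \eqref{eq:center}, $A^T\tilde b$ is a positive multiple of $\one$.

\smallskip\noindent\textbf{Case $1/2<\alpha<\infty$.} Fix $\kappa'$ with $\kappa<\kappa'<\kappa\sqrt{1+\eps}$, and note that $\delta\ge2\kappa\sqrt{1+\eps}/\sqrt\lambda$. Perturb the function $\phi$ of Lemma~\ref{lem:kappa} so that it is bounded, has positive infimum and mean $1$, and remains admissible with $I=[-\kappa',\kappa']$. Here $q$ is bounded. Lemmas~\ref{lem:approx} and~\ref{lem:repair} give $\tilde b\ge0$ whose mean is within $2\beta$ of $1$ and which satisfies $\|B^T\tilde b\|_\infty\le(\kappa'+C\beta)\sqrt\lambda$. By \eqref{eq:center}, the entries of $A^T\tilde b$ are within a factor $1+(2\kappa'+C\beta+o(1))/\sqrt\lambda\le1+\delta$ of each other.

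\smallskip\noindent\textbf{Case $\alpha=\infty$.} As $\delta$ is bounded, $x_\pm$ stay in a compact subset of $(0,\infty)$, and we have $|x_\pm-1|=\Theta(\delta)$ and $\Psi(\delta)=\Theta(\delta^2)$. In particular $1\le q\le C\lambda\delta^2$. The function $h(1+t)/t^2$ extends to a positive continuous function on $(-1,\infty)$. So for a small constant $\eps'>0$, the numbers $z_\pm=1+(1-\eps')(x_\pm-1)$ satisfy
\[
\lambda h(z_\pm)\ge(1+\eps/2)\log(n/m).
\]
Take $b=\one$, and let $\lambda+y_j$ be the point of $[z_-\lambda,z_+\lambda]$ nearest to $d_j$. Integrating \eqref{eq:chernoff} gives
\[
\E\|B^T\one-y\|_2^2\le n\sum_\pm\frac{2e^{-\lambda h(z_\pm)}}{\log^2z_\pm}\le Cn\lambda\,(m/n)^{1+\eps/2}=o(\lambda m).
\]
Lemma~\ref{lem:repair}, with $a=z_-$, gives $\tilde b\ge0$ whose mean is within $\beta$ of $1$ and which satisfies $\|B^T\tilde b-y\|_\infty\le C\beta\lambda\delta$. Since $z_+-z_-=(1-\eps')\delta x_-$ and $z_-\ge x_-$, the entries of $A^T\tilde b$ are within a factor
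\[
1+\frac{(1-\eps')\delta x_-+C\beta\delta}{x_--C\beta}\le1+\delta
\]
of each other.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $\lambda\le(1-\eps)\log n$. The columns of $A$ are then zero independently with probability $(1-p)^m\ge n^{-1+\eps/2}$, so w.h.p.\ some point is lost. This holds for any ratio $n/m$. Passing to subsequences, we may now assume that $\alpha>1/2$, that $\lambda\ge\frac12\log n$, and that the second term attains the maximum in $\lambda^*$.

\smallskip\noindent\textbf{Case $1/2<\alpha<\infty$.} Here $\delta\sqrt\lambda\le2\kappa\sqrt{1-\eps}$, so $\delta\to0$. Fix $\kappa'$ with $\kappa\sqrt{1-\eps}<\kappa'<\kappa$, and a small $\eps'\in(0,1/2)$. Call a node \emph{typical} if it holds between $(1-\eps')pn$ and $(1+\eps')pn$ points. Each node is atypical with probability at most $2e^{-c\lambda}$. So w.h.p.\ at most $m/\lambda^3$ nodes are atypical, and every node holds $O(\lambda)$ points.

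We claim that w.h.p.\ there is $w\in\R^n$ with
\begin{equation}\label{eq:cert}
\begin{gathered}
\textstyle\sum_jw_j=0,\qquad\|w\|_\infty=O(1),\qquad\|w\|_1\le(1+\eps')n,\\
(Aw)_i\ge(1-\eps')\kappa'\sqrt\lambda\,n/m\quad\text{for all typical }i.
\end{gathered}
\end{equation}
Truncate the function $\psi$ of Lemma~\ref{lem:kappa} symmetrically, and add or subtract a small positive constant. This gives bounded functions $\psi_+$ and $\psi_-$ of positive and negative mean, with $\E|\psi_\pm(Z)|\le1+\eps'/2$. Both are $(1/\alpha)$-admissible with $I=[\sqrt\alpha\,\kappa',\infty)$.

Apply Lemmas~\ref{lem:approx} and~\ref{lem:repair} to $A^T$, with $c_1=1/2$ and a small $\beta$. The role of $\lambda$ is played by $pn$, and $\sqrt{\alpha pn}=(1+o(1))\sqrt\lambda\,n/m$. We obtain vectors $w^+$ and $w^-$, with positive and negative sums, that satisfy the last three conditions of \eqref{eq:cert} with $B$ in place of $A$. Some convex combination $w$ of them has sum zero. Then $Aw=Bw$, which proves the claim.

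Let $b$ be a $\delta$-recovery vector. We may set $b_i=0$ on empty nodes, and then $b_i\le1+\delta\le2$ for all $i$. The entries of $A^Tb$ sum to at least $n$, and atypical nodes contribute $O(n/\lambda^2)$ to this sum. Hence $\sum_{i\text{ typical}}b_i\ge(1-2\eps')/p$. By \eqref{eq:cert},
\[
(1-3\eps')\frac{\kappa'n}{\sqrt\lambda}-O\Big(\frac n{\lambda^2}\Big)\le\ip{Aw}b=\ip w{A^Tb-(1+\delta/2)\one}\le\frac\delta2(1+\eps')n .
\]
For small $\eps'$, this contradicts $\delta\sqrt\lambda\le2\kappa\sqrt{1-\eps}$.

\smallskip\noindent\textbf{Case $\alpha=\infty$.} Now $q\to\infty$. Let $\mathbb P_z$ be the law of a vector $a\in\{0,1\}^m$ with independent Bernoulli$(pz)$ entries, and let $T_b=\{a:1\le\ip ab\le1+\delta\}$. These sets are intersections of two half-spaces, so they form a class of VC dimension $O(m)$. If $b$ is a recovery vector, then $T_b$ contains all $n$ columns of $A$. By the $\eps$-net theorem, it suffices to show that for large $n$ no deterministic $b\ge0$ satisfies
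\begin{equation}\label{eq:slab}
\mathbb P_1(T_b)\ge1-Cqe^{-q}.
\end{equation}
Suppose that such a $b$ exists for infinitely many $n$, and restrict to those $n$.

\emph{Tilting.} For a small constant $\eps'>0$, the numbers $z_\pm=1+(1+\eps')(x_\pm-1)$ stay in a compact subset of $(0,\infty)$ and satisfy $\lambda h(z_\pm)\le(1-\eps/2)q$. Let $z=z_\pm$. Under $\mathbb P_z$, the variable $\log(d\mathbb P_z/d\mathbb P_1)$ has mean $(1+o(1))\lambda h(z)$ and variance $O(\lambda(z-1)^2)=O(q)$. By Chebyshev's inequality it is w.h.p.\ at most $(1-\eps/4)q$. Thus \eqref{eq:slab} gives
\begin{equation}\label{eq:tilt}
1-\mathbb P_{z_\pm}(T_b)\le o(1)+Cqe^{-\eps q/4}=o(1).
\end{equation}

\emph{Large weights.} Let $H=\{i:b_i>\delta\}$, and draw $a,a'$ independently from $\mathbb P_{z_+}$. By \eqref{eq:tilt}, $|\ip{a-a'}b|\le\delta$ w.h.p. Given the support of $a-a'$, its signs are independent and uniform. If this support meets $H$, then $|\ip{a-a'}b|>\delta$ with conditional probability at least $1/2$. So the support misses $H$ w.h.p., which forces $p|H|\to0$. Hence $a$ vanishes on $H$ w.h.p.

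\emph{Thinning.} Draw $a$ from $\mathbb P_{z_+}$ and delete each of its ones independently with probability
\[
\pi=1-\frac{z_-}{z_+}=\frac{x_+-x_-}{x_+-\eps'/(1+\eps')}\ge(1+c)\frac\delta{1+\delta}.
\]
The result $a^-$ has law $\mathbb P_{z_-}$. Condition on any $a\in T_b$ that vanishes on $H$, and let $X=\ip ab$. The deleted weight $Y=\ip{a-a^-}b$ has mean $\pi X$ and variance at most $\delta\pi X\le(1+\delta)(\pi X)^2$. By the Paley--Zygmund inequality, $Y>X\delta/(1+\delta)$ with probability bounded away from zero. In that event $\ip{a^-}b<X/(1+\delta)\le1$, so $a^-\notin T_b$. This contradicts \eqref{eq:tilt}.
\end{proof}

\section{Conclusion and Future directions}

For the random assignment of \cite{GMR} at vanishing load, Theorem~\ref{thm:main} separates the cost of keeping every point from the cost of balancing the weights. The second cost disappears above two surviving nodes per point. We have not determined the threshold in the critical window $m=(2+o(1))n$. Another open case is that of stragglers chosen by an adversary who sees the assignment, since the surviving rows are then no longer independent.

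\appendix

\section{Missing proofs from Section~\ref{sec:tools}: the Gaussian comparison}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The ratio $V(x)=\mu_2(x)/\mu_0(x)$ equals $\E T^2$, where $T$ has density proportional to $e^{-t^2/2-xt}$ on $t>0$. Its derivative is $-{\rm Cov}(T^2,T)<0$. So $V$ decreases strictly from $\infty$ to $0$, and $V(0)=1$. The second equation of \eqref{eq:xv} says that $V(-v)V(x)=1$, and thus makes $v$ an increasing continuous function of $x$ from $(0,\infty)$ onto itself. Along this curve, $\mu_0(-v)/\mu_0(x)$ increases strictly from $1$ to $\infty$. This gives existence and uniqueness.

Put $a_k=\mu_k(-v)$ and $e_k=2\mu_k(x)$. Gaussian integration by parts gives $\E Z(Z-t)_+=\mu_0(t)$, so $\mu_2(t)=\mu_0(t)-t\mu_1(t)$. Together with \eqref{eq:xv}, this yields
\[
a_0=\alpha e_0,\qquad a_2e_2=a_0e_0,\qquad a_2=a_0+va_1,\qquad e_2=e_0-xe_1 .
\]

For (i), take $\phi(z)=(z+v)_+/a_1$. Then $\tau=\sqrt{a_2}/a_1$ and $\kappa=x\tau$, so
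\[
\alpha\,\E\dist(\tau Z,[-\kappa,\kappa])^2=\alpha\tau^2e_2=(a_0/a_1)^2=(\E Z\phi(Z))^2 .
\]

For (ii), take $\psi(z)={\rm sgn}(z)(|z|-x)_+/e_1$. Now $\tau=\sqrt{e_2}/e_1$, and
\[
\alpha^{-1}\E\dist(\tau Z,[v\tau,\infty))^2=\alpha^{-1}\tau^2a_2=(e_0/e_1)^2=(\E Z\psi(Z))^2 .
\]
Moreover $va_1e_2=(a_2-a_0)e_2=a_0(e_0-e_2)=a_0xe_1$. Therefore $v\tau/\kappa=a_0/\sqrt{a_2e_2}=\sqrt\alpha$.

In both cases, enlarging the interval strictly decreases the left side.
\end{proof}

The next proof combines Gordon's comparison, used much as Stojnic \cite{Sto} used it for the perceptron, with the Lindeberg method for free energies (see \cite{KM}).

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $U$ be the set of $b\in[\inf\phi,\sup\phi]^m$ that satisfy the first two conditions of the lemma. It is compact and convex, and it contains a constant vector. For an $m\times n$ matrix $W$, let
\[
F(W)=\frac1m\min_{b\in U}\dist(W^Tb,I^n)^2 .
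\]
It suffices to show that $\E F(B/\sqrt\lambda)\to0$. Let $\sigma^2=(1-p)/m$ and $\Gamma=\sigma G$. The entries of $\Gamma$ and $B/\sqrt\lambda$ have the same mean and variance.

\emph{The Gaussian matrix.} Let $S$ be the support function of $I^n$, and let $\Omega$ be the part of the Euclidean unit ball on which $S$ is finite. Then $\dist(x,I^n)=\max_{w\in\Omega}[\ip wx-S(w)]$. For $w\in\Omega$,
\[
\sigma\|b\|_2\ip gw+\sigma\|w\|_2\ip{g'}b-S(w)\le\|w\|_2\Big(\dist(\sigma\|b\|_2\,g,I^n)+\sigma\ip{g'}b\Big).
\]
Choose $b_i=\phi(-g'_i)$. By the law of large numbers, $b\in U$ w.h.p., and the bracket divided by $\sqrt m$ tends in probability to
\[
\big(\alpha\,\E\dist(\tau Z,I)^2\big)^{1/2}-\E Z\phi(Z)<0 .
\]
Here we used \eqref{eq:adm} and the fact that $\E Z\phi(Z)\ge0$ for non-decreasing $\phi$. The Gaussian min-max theorem now gives $F(\Gamma)\to0$ in probability. Evaluating at the constant vector shows that $\E F(\Gamma)^2=O(1)$, so $\E F(\Gamma)\to0$.

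\emph{Smoothing.} Fix $\nu\in(0,1)$ and $t>0$. Let $\mathcal N\subset U$ be a $\nu$-net of $U$ in $\ell_\infty$ with $|\mathcal N|\le e^{Km}$, where $K=K(\nu)$. Let $\rho$ be the convolution of $\dist(\cdot,I)^2$ with a smooth even probability density on $[-\nu,\nu]$. Then $\dist(\cdot,I)^2\le\rho\le\dist(\cdot,I)^2+\nu^2$ and $(\rho')^2\le4\rho$, and $\rho''$ and $\rho'''$ are bounded. Writing $x_j=(W^Tb)_j$, define
\[
f(W)=-\frac1{tm}\log\sum_{b\in\mathcal N}\exp\Big(-t\sum_j\rho(x_j)\Big).
\]
We have
\[
F(W)-K/t\le f(W)\le\big(\sqrt{F(W)}+\nu\|W\|_{\rm op}\big)^2+\nu^2n/m .
\]
Since $\E\|\Gamma\|_{\rm op}^2=O(1)$, it follows that $\E f(\Gamma)\le C_\alpha\nu^2+o(1)$, where $C_\alpha$ depends only on $\alpha$.

\emph{Replacement.} Let $\langle\cdot\rangle$ be the average over $b\in\mathcal N$ with weights proportional to the summands in $f$. Let $\langle\cdot\rangle_j$ be the same average with the term $\rho(x_j)$ omitted from the exponent. Differentiation gives
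\[
\Big|\frac{\partial^3f}{\partial W_{ij}^3}\Big|\le\frac Cm\big\langle1+|\rho'(x_j)|^3\big\rangle\le\frac{C'}m\big\langle1+\rho(x_j)^2\big\rangle\le\frac{C'}m\big\langle1+\rho(x_j)^2\big\rangle_j\le\frac{C''}m\big\langle1+x_j^4\big\rangle_j .
\]
The third inequality holds because $\rho^2$ increases with $\rho$ while $e^{-t\rho}$ decreases. The weights of $\langle\cdot\rangle_j$ do not depend on column $j$.

Replace the entries of $\Gamma$ by those of $B/\sqrt\lambda$ one at a time. In each intermediate matrix, $\sum_{i'\ne i}W_{i'j}b_{i'}$ has fourth moment $O(1)$, uniformly over $b\in U$. By Taylor's theorem, one replacement changes $\E f$ by at most $(C/m)\,\E(|W_{ij}|^3+|W_{ij}|^7)$, summed over the two laws of $W_{ij}$. This is $O(m^{-2}\lambda^{-1/2})$, so the total change is $O(\lambda^{-1/2})$. Hence
\[
\limsup\E F(B/\sqrt\lambda)\le C_\alpha\nu^2+K(\nu)/t .
\]
Let $t\to\infty$ and then $\nu\to0$.
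\end{proof}

\section{Missing proofs from Section~\ref{sec:tools}: the repair lemma}

We work under the hypotheses of Lemma~\ref{lem:repair}, and every w.h.p.\ statement includes the event $\max_jd_j\le D\lambda$. The repair has two steps. The first removes large errors using expansion and Hall's theorem, an idea from LP decoding \cite{FMSSW}. The second removes small errors by duality from an $\ell_1$ lower bound, in the manner of Kashin representations \cite{LV}. That lower bound combines the expander argument of \cite{BGIKS} with net arguments in the style of \cite{LPRT}.

Define the \emph{excess} of $S\subset[n]$ as ${\rm ex}(S)=\sum_{j\in S}d_j-|N(S)|$.

\begin{lemma}\label{lem:exp}
For every $\zeta>0$ there is $\theta>0$ such that w.h.p.\ ${\rm ex}(S)\le\zeta\lambda|S|$ whenever $|S|\le\theta/p$.
\end{lemma}
\begin{proof}
Let $|S|=k\ge1$ and $\mu=pk\le\theta<1$. The excess is a sum of $m$ independent copies of $(Y-1)_+$, where $Y\sim{\rm Bin}(k,p)$. Since $\Pr\{Y=i\}\le\mu^i/i!$, we have $\E\mu^{-(Y-1)_+}\le1+\sum_{i\ge2}\mu/i!\le e^\mu$. So $\Pr\{{\rm ex}(S)>\zeta\lambda k\}\le(e\theta^\zeta)^{\lambda k}$. There are at most $n^k\le e^{\lambda k/c_0}$ sets of size $k$. Choose $\theta$ with $e^{1+1/c_0}\theta^\zeta\le1/2$ and sum over $k$.
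\end{proof}

Let $\gamma\in(0,1/2)$ be a constant, to be fixed in Lemma~\ref{lem:low}, and let $u=\min\{n,\lceil\gamma m/q\rceil\}$. Since $q=O(\lambda)$ and $p\to0$, we have $m/q\to\infty$. So $u\le2\gamma m/q\le m$ for large $n$. Using $\binom nu\le(en/u)^u$ and $en/m\le e^q$, we get
\begin{equation}\label{eq:entropy}
\log\binom nu\le2\gamma\big(2+\log(1/\gamma)\big)m\le4m .
\end{equation}
Call a vector \emph{sparse} if it has at most $u$ non-zero entries. Let $\|x\|_{(u)}$ be the Euclidean norm of the $u$ entries of $x$ that are largest in absolute value.

\begin{lemma}\label{lem:up}
For $\theta\in(0,1]$ there is $K_\theta>0$, independent of $\gamma$ and tending to $\infty$ as $\theta\to0$, with the following property. W.h.p., $\|B^Te\|_{(u)}^2\le7\lambda m/K_\theta$ for all $e\in[-1,1]^m$ with at most $\theta m$ non-zero entries.
\end{lemma}
\begin{proof}
By convexity we may take $e\in\{0,\pm1\}^m$. The variables $X_j=(B^Te)_j$ are independent, and Bennett's inequality gives
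\[
\Pr\{|X_j|\ge t\}\le2\exp\Big(-\frac t2\log\Big(1+\frac t{\theta\lambda}\Big)\Big).
\]
Let $D'=D+1$ and $K_\theta=\log(1+D'/\theta)/(4D')$. For $t\le D'\lambda$, concavity of the logarithm bounds the right side by $2\exp(-2K_\theta t^2/\lambda)$. So $X_j'=X_j1_{\{|X_j|\le D'\lambda\}}$ satisfies $\E\exp(K_\theta X_j'^2/\lambda)\le3$. For a fixed set of $u$ columns, $\sum X_j'^2$ exceeds $7\lambda m/K_\theta$ with probability at most $3^ue^{-7m}$. By \eqref{eq:entropy}, a union bound over $e$ and the set leaves a failure probability of at most $(9e^{-3})^m$. Finally, $X'_j=X_j$ when $d_j\le D\lambda$.
\end{proof}

A sparse random matrix responds to the $\ell_1$ norm of the large entries of a vector and to the $\ell_2$ norm of the small ones. We therefore use the norm
\[
\kn w=\min\big\{p\|w'\|_1+\sqrt p\,\|w''\|_2:\ w=w'+w''\big\}.
\]
Setting coordinates to zero does not increase this norm, and $w',w''$ may be taken inside the support of $w$. Each column of $B$ has $\ell_1$ norm at most $(D+1)\lambda$. Also $\|Bw''\|_1=\max_{e\in[-1,1]^m}\ip{B^Te}{w''}$ and $\sqrt{\lambda m}=m\sqrt p$. So Lemma~\ref{lem:up} with $\theta=1$ shows that w.h.p.
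\begin{equation}\label{eq:up}
\|Bw\|_1\le C_1m\kn w\quad\text{for all sparse }w,
\end{equation}
where $C_1$ does not depend on $\gamma$.

\begin{lemma}\label{lem:low}
There are $\gamma,c>0$ such that w.h.p.\ $\|Bw\|_1\ge cm\kn w$ for all sparse $w$ supported on $J$. If $n\le m/2$, this holds for all $w$ supported on $J$.
\end{lemma}
\begin{proof}
Let $\kn w=1$, with optimal decomposition $w=w'+w''$. Let $\theta$ be given by Lemma~\ref{lem:exp} for $\zeta=c_1/8$, and put $L=\max\{1,4/\theta,16D/c_1\}$. Let $S=\{j:|w_j|>L\}$, and write $w=w^\sharp+w^\flat$ for the parts on and off $S$. For $j\in S$ we have $|w_j|\le2|w'_j|+4w_j''^2$. Hence $p\|w^\sharp\|_1\le4$ and $|S|\le4/(pL)$. Put $c_2=\min\{1/2,c_1/(8C_1)\}$.

\smallskip\noindent\textbf{Sparse $w$ with $\sqrt p\,\|w^\flat\|_2\le c_2$.} Then $p\|w^\sharp\|_1\ge1/2$. Order $S$ by decreasing $|w_j|$, and let $k_j$ count the nodes of $N(j)$ that also hold an earlier point. The partial sums of the $k_j$ are the excesses of the initial segments of $S$. By Lemma~\ref{lem:exp} and summation by parts, $\sum_{j\in S}k_j|w_j|\le\zeta\lambda\|w^\sharp\|_1$. Therefore
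\[
\|Aw^\sharp\|_1\ge\sum_{j\in S}(d_j-2k_j)|w_j|\ge\tfrac34c_1\lambda\|w^\sharp\|_1 .
\]
The vector $Aw^\sharp$ is supported on at most $4D\lambda/(pL)$ rows. Passing from $A$ to $B$ changes each of these entries by at most $p\|w^\sharp\|_1$. So $\|Bw^\sharp\|_1\ge\frac12c_1\lambda\|w^\sharp\|_1\ge c_1m/4$. Applying \eqref{eq:up} to $w^\flat$ gives $\|Bw\|_1\ge c_1m/8$.

\smallskip\noindent\textbf{Sparse $w$ with $\sqrt p\,\|w^\flat\|_2>c_2$.} Here the support need not lie in $J$. Fix $w$. The difference of two independent copies of $(Bw^\flat)_i$ has variance $V\ge c_2^2$ and fourth moment at most $3V^2+L^2V$. By Paley--Zygmund, it exceeds $c_2/2$ in absolute value with probability bounded below. Thus $Q((Bw^\flat)_i,c_2/2)\le1-c_3$ for a constant $c_3\in(0,c_2/4)$ that depends only on $c_2$ and $L$.

Since $(Bw^\sharp)_i$ is independent of $(Bw^\flat)_i$, we get $\Pr\{|(Bw)_i|\ge c_3\}\ge c_3$. The rows are independent, so
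\[
\Pr\{\|Bw\|_1<c_3^2m/2\}\le e^{-c_3m/8}.
\]
For each set of $u$ coordinates, choose a $\kn\cdot$-net of mesh $c_3^2/(4C_1)$ among the unit vectors of the present type supported there. It needs at most $(1+8C_1/c_3^2)^u$ elements. By \eqref{eq:entropy}, we can fix $\gamma$ so small that all these nets together have at most $e^{c_3m/16}$ elements. A union bound and \eqref{eq:up} then give $\|Bw\|_1\ge c_3^2m/4$ for all such $w$. This proves the first claim, with some constant $c_4$.

\smallskip\noindent\textbf{General $w$ when $n\le m/2$.} Here $q=1$, and we may assume that $\gamma m\le u<n$. Every vector splits into at most $1/\gamma$ sparse blocks, so \eqref{eq:up} holds for all vectors with a larger constant $C_2$. Put $c_5=c_4/(2c_4+2C_2)$.

Suppose that at most $u$ entries of $w$ exceed $c_5/\sqrt\lambda$ in absolute value. The other entries form a vector of $\kn\cdot$-norm at most $c_5\sqrt{pn/\lambda}\le c_5$. So $\|Bw\|_1\ge(c_4(1-c_5)-C_2c_5)m=c_4m/2$.

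Now fix any unit vector $w$ with more than $u$ such entries. The Kolmogorov--Rogozin inequality gives $Q((Bw)_i,c_5/\sqrt\lambda)\le C/\sqrt{pu}\le C/\sqrt{\gamma\lambda}$. Hence $\Pr\{|(Bw)_i|\le t\}\le C_3t$ for each fixed $t>0$ and large $n$, where $C_3$ does not depend on $t$. If $\|Bw\|_1\le tm/4$, then at least $3m/4$ rows satisfy $|(Bw)_i|\le t$. For small $t$, this has probability at most $2^m(C_3t)^{3m/4}$. These vectors have a net of mesh $t/(8C_2)$ with at most $(1+16C_2/t)^{m/2}$ elements. For a small constant $t$ the union bound tends to zero, and so $\|Bw\|_1\ge tm/8$ for all of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Let $M_1=M+4M/c_1$. We first choose a small $\zeta\le c_1/4$ in terms of $\beta$, and then a much smaller $\eta$. Put $\xi=4M_1\zeta$. The argument is deterministic once the conclusions of Lemmas~\ref{lem:exp}--\ref{lem:low} hold.

\smallskip\noindent\textbf{Large errors.} Let $X_0=\{j\in J:|(B^Tb-y)_j|>\zeta\lambda\}$. Then $|X_0|\le\eta^2/(\zeta^2p)$. Start from $X=X_0$, and keep adding points $j\in J\setminus X$ with $|N(j)\cap N(X)|>2\zeta\lambda$ for as long as possible. Each addition raises the excess by more than $2\zeta\lambda$. If $X_0$ is empty, nothing is added. Otherwise, $|X_0|$ additions would give ${\rm ex}(X)>\zeta\lambda|X|$, contrary to Lemma~\ref{lem:exp} for small $\eta$. Hence the process ends with
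\[
|X|\le2|X_0|,\qquad|N(X)|\le2D\eta^2m/\zeta^2 .
\]

By Lemma~\ref{lem:exp} and Hall's theorem, the points $j\in X$ have disjoint sets $N'(j)\subset N(j)$ of sizes $\lfloor d_j-\zeta\lambda\rfloor$. Enlarge them, each within its $N(j)$, to a partition of $N(X)$. Then $|N(j)\setminus N'(j)|\le2\zeta\lambda$ and $c_1\lambda/2\le|N'(j)|\le D\lambda$. Define
\[
b'_i=\frac{\lambda\bar b+y_j}{|N'(j)|}\quad(i\in N'(j),\ j\in X),\qquad b'_i=b_i\quad(i\notin N(X)).
\]
The entries of $b'$ and $b'-b$ are bounded by $M_1$. For small $\eta$, the means of $b'$ and $b$ differ by at most $M_1\zeta$.

Let $r=B^Tb'-y$. For $j\in X$, the entry $(A^Tb')_j$ is within $2M_1\zeta\lambda$ of $\lambda\bar b+y_j$. For $j\in J\setminus X$, it is within $2M_1\zeta\lambda$ of $(A^Tb)_j$. By \eqref{eq:center}, this gives the first bound in
\begin{equation}\label{eq:r}
\max_{j\in J}|r_j|\le\xi\lambda,\qquad\|r\|_{(u)}\le\xi\sqrt{\lambda m}.
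\end{equation}
The second bound follows, for small $\eta$, from the hypothesis on $b$ and Lemma~\ref{lem:up} applied to $(b'-b)/M_1$.

\smallskip\noindent\textbf{Small errors.} By \eqref{eq:r}, $|\ip rw|\le\xi m\kn w$ for every sparse $w$ supported on $J$. Split an arbitrary $w$ supported on $J$ into blocks $w^0,w^1,\dots$ of $u$ coordinates, in decreasing order of absolute value. For $k\ge1$ we have $\|w^k\|_2\le\|w^{k-1}\|_1/\sqrt u$. If there is more than one block, then $u\ge\gamma m/q$. So in all cases
\[
T:=m\sum_{k\ge1}\kn{w^k}\le\sqrt{\lambda q/\gamma}\,\|w\|_1 .
\]
Lemma~\ref{lem:low} and \eqref{eq:up} give $cm\kn{w^0}\le\|Bw^0\|_1\le\|Bw\|_1+C_1T$. Therefore
\begin{equation}\label{eq:dual}
|\ip rw|\le\xi\big(m\kn{w^0}+T\big)\le C\xi\big(\|Bw\|_1+\sqrt{\lambda q}\,\|w\|_1\big),
\end{equation}
where $C$ does not depend on $\zeta$ or $\eta$. The right side is the support function of the compact convex set
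\[
\big\{(B^Te)_J+f:\ \|e\|_\infty\le C\xi,\ \|f\|_\infty\le C\xi\sqrt{\lambda q}\big\}\subset\R^J .
\]
So this set contains $r_J$, say $r_J=(B^Te)_J+f$.

If $n\le m/2$, there are at most $1/\gamma$ blocks. The second claim of Lemma~\ref{lem:low} then gives $|\ip rw|\le\xi m\kn w/\gamma\le C\xi\|Bw\|_1$ in place of \eqref{eq:dual}, and we may take $f=0$.

Set $\tilde b=b'-e$, so that $(B^T\tilde b-y)_J=f$. Choose $\zeta$ with $C\xi\le\beta/2$, and then $\eta$ so small that also $M_1|N(X)|\le\beta m/2$. This gives (i) and (ii). Under the hypothesis of (iii), every entry of $b'$ is at least $a/D$, so (iii) holds as well.
\end{proof}

\end{document}
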